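# A TRUNCATED SEMICIRCLE LAW FOR THE SYMMETRIC PARETO GENERALIZED EIGENVALUE COMPLEMENTARITY PROBLEM WITH A GAUSSIAN MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the symmetric Pareto Generalized Eigenvalue Complementarity Problem (GEiCP) for the pair $(A,I)$, where $A$ is an $n\times n$ matrix from the Gaussian orthogonal ensemble and $m\geqslant1$ coordinates must be non-negative. If $m/\log n\to\kappa<\infty$, the counting measure of the complementarity eigenvalues, divided by $n$, converges in probability to twice the semicircle law cut off at a point $\lambda_\kappa$. We determine this point by a variational formula. It lies below the upper edge exactly when $\kappa>1/\log2$. If $m/\log n\to\infty$, then with high probability every complementarity eigenvalue equals $-\sqrt{4-2m/n}+o(1)$, although their expected number is $2n-m$. In the latter regime, any method that converges to a solution attains an asymptotically optimal Rayleigh quotient from every initial point.

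*Keywords:* generalized eigenvalue complementarity problem; Pareto spectrum; random matrix; semicircle law; descent algorithm

*MSC 2020:* 15A18, 60B20, 65K10, 90C33

## 1. INTRODUCTION

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite, and let $J\subseteq\{1,\dots,n\}$ have $m$ elements. The symmetric Pareto Generalized Eigenvalue Complementarity Problem (GEiCP) asks for $\lambda\in\mathbb R$ and a unit vector $x$ such that $y=(A-\lambda B)x$ satisfies

$$x_J\geqslant0,\qquad y_J\geqslant0,\qquad y_{J^c}=0,\qquad\langle x_J,y_J\rangle=0.\tag{1.1}$$

The number $\lambda$ is then a complementarity eigenvalue. The case $m=0$ is the ordinary eigenvalue problem, and $m=n$ is the Pareto problem [18]. Intermediate cases arise in the stability analysis of frictional contact, where only the contact variables have a prescribed sign [14]. The solutions of (1.1) are the stationary points of the Rayleigh quotient on the cone $\{x_J\geqslant0\}$, and the least complementarity eigenvalue is its global minimum.

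Queiroz, Júdice and Humes [15] bounded the number of complementarity eigenvalues by $(2n-m)2^{m-1}$ and proposed a projected gradient method. Further descent methods were developed in [4] and by Zou and Lei [21]. Zou and Lei tested theirs on random symmetric matrices, with all or half of the coordinates constrained. They asked whether a suitable initial point can steer the iteration to the least, the greatest or a prescribed eigenvalue. To answer this, one must first know where the eigenvalues are.

Deterministic localization results are given in [17]. For random matrices, the closest work is that of Montanari and Richard [11] on the Gaussian orthogonal ensemble (GOE) with $B=I$ and $m=n$. Their results show that the least eigenvalue tends to $-\sqrt2$ and that a message passing algorithm approaches this value. Bandeira, Kunisky and Wein [3] showed that the natural semidefinite relaxation does not certify it. These papers concern the optimum, not the other stationary points. Without sign constraints, Fyodorov and Le Doussal [6] showed that a linear term can reduce the *expected* number of stationary points to two. In our problem the expected number is always $2n-m$, so the transitions described below cannot be seen in it.

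This paper locates the complementarity spectrum for $A$ from the GOE and $B=I$. Let $\gamma$ be a standard normal variable. For $|\lambda|\leqslant2$, let $\nu_\lambda$ be the law of

$$\tfrac12\big(\sqrt{2+\lambda}\,|\gamma|+\mathrm i\sqrt{2-\lambda}\,\gamma\big).$$

For $z$ with law $\nu$ on $\mathbb C=\mathbb R^2$, let $\mathcal I_\nu(h)$ be the mutual information between $z$ and $\sqrt h\,z+\Gamma$, where $\Gamma$ is an independent standard Gaussian vector in $\mathbb R^2$. Define

$$\Sigma(\lambda)=\sup_{h\geqslant0}\Big[\tfrac12\log(1+h)-\mathcal I_{\nu_\lambda}(h)\Big],\qquad\lambda_\kappa=\max\{\lambda\in[-2,2]\mid\kappa\Sigma(\lambda)\leqslant1\}.\tag{1.2}$$

Our main result, Theorem 5.1, states that if $m\geqslant1$ and $m/\log n\to\kappa<\infty$, then the eigenvalue counting measure divided by $n$ converges in probability to

$$\frac1\pi\sqrt{4-\lambda^2}\;\mathbf 1_{[-2,\lambda_\kappa]}(\lambda)\,\mathrm d\lambda .$$

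The semicircle stays whole up to about $\log_2n$ constraints and is then removed from the top down. Theorem 3.1 shows that for $m/\log n\to\infty$ all eigenvalues lie in a vanishing neighborhood of $-\sqrt{4-2m/n}$. Thus, in this model, all stationary points are asymptotically optimal if and only if $m/\log n\to\infty$.

The reason for the cut is that solutions near $\lambda$ occur in clusters of size about $e^{m\Sigma(\lambda)}$. The expected total is of order $n$, so such clusters are absent from a typical matrix once $e^{m\Sigma(\lambda)}\gg n$. The main work is to compute the cluster size.

Section 2 collects basic properties of the random problem. Section 3 proves the collapse of the spectrum. Section 4 computes the cluster size in a local model, and Section 5 deduces the truncated semicircle law. Section 6 lists the questions that remain.

## 2. THE SYMMETRIC PARETO GEiCP WITH A GAUSSIAN MATRIX

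From now on $B=I$, and the entries $A_{ij}=A_{ji}$, $i\leqslant j$, are independent centered Gaussians with variance $(1+\delta_{ij})/n$. We take $J=\{1,\dots,m\}$ with $1\leqslant m\leqslant n$, put $\alpha=m/n$, and let $P$ be the coordinate projection onto $J$. The number of solutions with $\lambda\in K$ is denoted by $\mathcal N(K)$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A statement holds *with overwhelming probability* if, for each fixed $k$, its constants can be chosen so that it fails with probability $O(n^{-k})$. For example, $\|A\|\leqslant3$ with overwhelming probability. We use the standard concentration inequalities in [20] freely.

For $T\subseteq J$ put $S=\{1,\dots,n\}\setminus T$. A *$T$-candidate* is an eigenpair $(\lambda,x)$ of the principal submatrix $A_S$. Here $x$ is a unit vector, extended by zeros on $T$, whose overall sign is chosen at random. The vector $y=(A-\lambda)x$ is supported on $T$. We call

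$$b=x_J+y_J\in\mathbb R^m$$

the *boundary vector* and put $D_b=\operatorname{diag}(\operatorname{sign}b)$, extended by the identity on $J^c$ when needed. By orthogonal invariance, the candidate with any fixed eigenvalue index satisfies

$$\begin{gathered}x_S\text{ is uniform on the sphere and independent of the spectrum of }A_S,\\ y_T\sim N(0,I/n)\text{ is independent of }(A_S,x).\end{gathered}\tag{2.1}$$

In particular, $b$ almost surely has no zero coordinate. The solutions with zero set $T(x)=\{i\in J\mid x_i=0\}$ equal to $T$ correspond to the $T$-candidates with $b>0$ or $b<0$. The eigenvalues of $A_S$ increase strictly with $A_{ii}$ for $i\in S$, so distinct solutions almost surely have distinct eigenvalues.

The first lemma uses the sign-invariance argument from the average-case theory of linear complementarity; see [19]. By *switching* we mean conjugation by a diagonal sign matrix that is the identity on $J^c$.

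**Lemma 2.1.** *Let $T$ be a uniformly random subset of $J$, independent of $A$. For measurable $f\geqslant0$,*

$$\mathbb E\sum_{\text{solutions}}f(A,T(x),\lambda)=2\,\mathbb E\sum_{T\text{-candidates}}f(D_bAD_b,T,\lambda).$$

*This also holds conditionally on $A_{J^c}$. It remains true if $f$ depends on a pair $(A,\widetilde A)$ whose law is invariant under simultaneous switching, with both matrices switched on the right. In particular, $\mathbb E\,\mathcal N(\mathbb R)=2n-m$.*

*Proof.* Since the sign of $x$ is random, the left side equals $2\sum_T\mathbb E\sum_{T\text{-candidates}}\mathbf 1_{\{b>0\}}f$. Switch $A$ by an independent uniform sign matrix $D$. This preserves the law of $A$ and replaces $b$ by $Db$. The latter is positive exactly when $D=D_b$, which has probability $2^{-m}$. □

By [2, Theorem 2], the number $n_S(K)$ of eigenvalues of $A_S$ in an interval $K$ satisfies

$$\mathbb E\big[n_S(K)(n_S(K)-1)\cdots(n_S(K)-k+1)\big]\leqslant(Cn|K|)^k.\tag{2.2}$$

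Hence, for fixed $S$, with overwhelming probability every interval of length $1/n$ contains at most $\log n$ of them.

We also use the following identities from [7], [12]. Suppose that coordinate $i$ of a real random vector is multiplied by $\sqrt{h_i}$ and observed in independent standard Gaussian noise. Then the mutual information $\mathcal I$ and the posterior covariance matrix $\mathsf C$ satisfy

$$\partial_{h_i}\mathcal I=\tfrac12\mathbb E\,\mathsf C_{ii},\qquad\partial_{h_i}\partial_{h_j}\mathcal I=-\tfrac12\mathbb E\,(\mathsf C_{ij})^2.\tag{2.3}$$

By the Schur product theorem, $\mathcal I$ is concave in $(h_i)$.

**Lemma 2.2.** *The function $\Sigma$ is continuous, convex and strictly increasing on $[-2,2]$, with $\Sigma(-2)=0$ and $\Sigma(2)=\log2$.*

*Proof.* Apply (2.3) to $(|\gamma|,\gamma)$ with $h_1=h(2+\lambda)/4$ and $h_2=h(2-\lambda)/4$. The bracket in (1.2) is continuous and convex in $\lambda$, and it vanishes at $\lambda=-2$. For $h>0$ its derivative is positive, because $|\gamma|$ has smaller posterior variance than $\gamma$. At $\lambda=2$, the chain rule shows that the bracket is the information about $\operatorname{sign}\gamma$ in a noisy observation of $\sqrt h\,\gamma$. This increases to $\log2$ as $h\to\infty$.

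Thus $\Sigma$ is finite, convex and lower semicontinuous on $[-2,2]$, and positive except at $-2$. The assertions follow. □

Our last tool is a resolvent identity. Let $v_1,v_2\in\mathbb C$ have imaginary parts $-\eta_1,-\eta_2$, where $0<N:=n\eta_2\leqslant m\eta_1$. Put

$$G=\big(A+v_1P+v_2(I-P)\big)^{-1},\qquad g=\frac1n\operatorname{tr}G,\qquad s=\frac1m\operatorname{tr}PG,$$

and $\Lambda=\eta_1P+\eta_2(I-P)$. We have $\operatorname{Im}G=G^*\Lambda G$ and $\|\Lambda^{1/2}G\Lambda^{1/2}\|\leqslant1$. Therefore

$$\begin{gathered}\|G\|\leqslant\frac1{\eta_2},\qquad\|PGP\|\leqslant\frac1{\eta_1},\\ \|G\|_F^2\leqslant\frac{n\operatorname{Im}g}{\eta_2},\qquad\|GP\|_F^2\leqslant\frac{m\operatorname{Im}s}{\eta_2},\qquad\|PGP\|_F^2\leqslant\frac{m\operatorname{Im}s}{\eta_1}.\end{gathered}\tag{2.4}$$

**Lemma 2.3.** *Let*

$$X=1-(v_1-g)s,\qquad Y=1-v_2g-\alpha(v_1-v_2)s+g^2 .$$

*For $\Xi\in\{X,Y\}$ and any complex-valued $C^1$ function $\chi$ of $(g,s)\in\mathbb R^4$,*

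$$|\mathbb E\,\Xi\chi|\leqslant\mathbb E\Big[(\operatorname{Im}g+\operatorname{Im}s)\Big(\frac{|\chi|}N+\frac{C\|\nabla\chi\|}{N^2}\Big)\Big].$$

*Proof.* We have $\Xi=(\operatorname{tr}\Pi AG+g\operatorname{tr}\Pi G)/\operatorname{tr}\Pi$, with $\Pi=P$ for $X$ and $\Pi=I$ for $Y$. Let $\partial_{ij}$ be the derivative in the direction $e_ie_j^\top+e_je_i^\top$. Gaussian integration by parts gives

$$\mathbb E\,\Xi\chi=\frac1{n\operatorname{tr}\Pi}\,\mathbb E\Big[-\chi\operatorname{tr}\Pi G^2+\sum_{i,j}(\Pi G)_{ij}\,\partial_{ij}\chi\Big].$$

For the first term use $|\operatorname{tr}\Pi G^2|\leqslant\|G\Pi\|_F^2$. By the chain rule, the second consists of partial derivatives of $\chi$ multiplied by

$$-\frac{2\operatorname{tr}(\Pi GG'\Pi'G')}{n\operatorname{tr}\Pi\operatorname{tr}\Pi'},\qquad\Pi'\in\{I,P\},\quad G'\in\{G,\overline G\}.$$

According as none, one or both of $\Pi,\Pi'$ are chosen to be $P$, the trace is bounded by $\|G\|\|G\|_F^2$, $\|G\|\|GP\|_F^2$ or $\|PGP\|\|GP\|_F^2$. Now apply (2.4). □

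## 3. THE COLLAPSE OF THE SPECTRUM

In this section we put

$$\sigma=\sqrt{1-\alpha/2},\qquad s_0=\frac1{2\sigma},\qquad\eta=\sqrt{\frac{\log n}m},$$

and use the resolvent above with $v_1=\sigma-\lambda-\mathrm i\eta$ and $v_2=-\lambda-\mathrm i\alpha\eta$. Then $N\eta=\log n$. Let $R=R(\lambda)$ be the $J\times J$ block of $G$.

We evaluate the quadratic form of $R$ on the vector of ones twice: once for arbitrary $\lambda$, and once for a complementarity eigenvalue.

**Lemma 3.1.** *Let $\eta$ be smaller than a sufficiently small constant. With overwhelming probability, every complementarity eigenvalue satisfies $|s(\lambda)-s_0|\leqslant C_1\eta$.*

*Proof.* Put $\varepsilon=\eta+\sqrt{\eta\operatorname{Im}s}$. By (2.4),

$$\frac{\sqrt{\log n}\,\|R\|_F+\log n\,\|R\|}m\leqslant\varepsilon .$$

Given $R$, let $\xi_1,\xi_2$ be independent uniform unit vectors in subspaces of $\mathbb R^m$ of dimension at least $m/4$, with projections $\Pi_1,\Pi_2$. The Hanson–Wright inequality gives, with overwhelming probability,

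$$\xi_j^\top R\xi_j=\frac{\operatorname{tr}\Pi_jR}{\operatorname{tr}\Pi_j}+O(\varepsilon),\qquad\xi_1^\top R\xi_2=O(\varepsilon).\tag{3.1}$$

*Part 1.* Let $e=(1,\dots,1)^\top/\sqrt m$. For fixed $\lambda$, the law of $R$ is invariant under real orthogonal conjugation. Thus (3.1) yields

$$e^\top Re=s+O(\varepsilon).\tag{3.2}$$

Since $\|\partial_\lambda G\|\leqslant n^2$, a grid of mesh $n^{-4}$ makes (3.2) simultaneous for all $|\lambda|\leqslant3$.

*Part 2.* We claim that, with overwhelming probability, every solution satisfies

$$e^\top Re=\frac2\pi s_0+\Big(1-\frac2\pi\Big)s+O(\varepsilon).\tag{3.3}$$

By Lemma 2.1, it suffices to prove this for each candidate of a uniform $T$, with $e$ replaced by $D_be$.

Put $J_1=J\setminus T$, $J_2=T$, $u_1=x_J/\|x_J\|$ and $u_2=y_J/\|y_J\|$. By (2.1), with overwhelming probability,

$$|J_j|=\frac m2(1+O(\eta)),\qquad\sigma\|x_J\|=\sqrt{\frac\alpha2}\,(1+O(\eta)),\qquad\|y_J\|=\sqrt{\frac\alpha2}\,(1+O(\eta)).$$

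Conjugate $A$ by an independent block orthogonal matrix $O$ whose blocks on $J_1$ and $J_2$ are Haar distributed. This preserves the law of $A$, so we may replace $D_be$ by $w=O^\top\operatorname{sign}(Ob)/\sqrt m$. Write

$$w=\sum_{j=1}^2(a_ju_j+c_j\xi_j),\qquad a_j=\frac{\|Ou_j\|_1}{\sqrt m},\qquad c_j^2=\frac{|J_j|}m-a_j^2 .$$

Given $T$, $A$, $x$ and the vectors $Ou_j$, the $\xi_j$ are independent uniform unit vectors in $\mathbb R^{J_j}\cap u_j^\perp$. Concentration on the sphere gives $a_j=\pi^{-1/2}+O(\eta)$. Hence, with $p=\sigma Px+y$,

$$u:=a_1u_1+a_2u_2=\sqrt{\frac2{\pi\alpha}}\;p+u',\qquad\|u'\|=O(\eta).$$

The equation $(A-\lambda)x=y$ means that $Gp=x+\mathrm iG\Lambda x$. Since $x^\top\Lambda x=O(\alpha\eta)$, we obtain

$$p^\top Gp=p^\top x+\mathrm i\,x^\top\Lambda x-x^\top\Lambda G\Lambda x=\alpha(s_0+O(\eta))$$

and

$$\|Rp\|\leqslant\|x_J\|+\eta^{-1/2}\|\Lambda^{1/2}x\|=O(\sqrt\alpha).$$

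Together with $\|R\|\leqslant1/\eta$, this gives $u^\top Ru=\frac2\pi s_0+O(\eta)$ and $\|Ru\|=O(1)$. The last bound implies $\xi_j^\top Ru=O(\eta)$ with overwhelming probability.

For the remaining terms we use (3.1) and the relations

$$\frac{c_j^2}{\operatorname{tr}\Pi_j}=\frac{1-2/\pi+O(\eta)}m,\qquad\operatorname{tr}(\Pi_1+\Pi_2)R=ms+O(1/\eta),\qquad\frac\eta m|\operatorname{tr}\Pi_jR|\leqslant\varepsilon .$$

These terms add up to $(1-2/\pi)s+O(\varepsilon)$, which proves (3.3).

Comparing (3.2) with (3.3) gives $|s-s_0|\leqslant C(\eta+\sqrt{\eta\operatorname{Im}s})$. Since $\operatorname{Im}s\leqslant|s-s_0|$, the lemma follows. □

**Theorem 3.1.** *For every $k$ there is a constant $C$ with the following property. Let $A$ be a GOE matrix of order $n\geqslant2$, let $B=I$, and let $1\leqslant m\leqslant n$. With probability at least $1-Cn^{-k}$, every complementarity eigenvalue satisfies*

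$$\Big|\lambda+\sqrt{4-\frac{2m}n}\,\Big|\leqslant C\Big(\frac{\log n}m+\frac{\sqrt{m\log n}}n\Big).$$

*Proof.* Since $|\lambda|\leqslant\|A\|$, we may assume that $\eta$ is small and $n$ is large. We may also take $C_1\geqslant1$. Fix $\lambda\in[-3,3]$ with $|\lambda+2\sigma|\geqslant C_3(\eta^2+\alpha\eta)$, where $C_3$ is a large constant. By Lemma 3.1 and the grid used there, it is enough to show that $|s(\lambda)-s_0|>2C_1\eta$ with overwhelming probability.

Consider a ball in $\mathbb C^2$ of radius $r\geqslant\eta$. Suppose that on the concentric ball of radius $2r$,

$$\operatorname{Re}(\omega\Xi)\geqslant a>0,\qquad|\operatorname{Im}g|+|\operatorname{Im}s|\leqslant Ca/\eta\tag{3.4}$$

for some $\Xi\in\{X,Y\}$ and some $\omega$ with $|\omega|=1$. Let $0\leqslant\phi\leqslant1$ be smooth, equal to one on the smaller ball and supported in the larger one, with $\|\nabla\phi\|\leqslant2/r$. Lemma 2.3 with $\chi=\phi^q$ gives

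$$\mathbb E\phi^q\leqslant\frac C{\log n}\mathbb E\phi^q+\frac{Cq}{\log^2n}\mathbb E\phi^{q-1}.$$

Take $q=\lceil\log n\rceil$. Hölder's inequality yields $\mathbb E\phi^q\leqslant(C/\log n)^q$. Hence $(g,s)$ avoids the smaller ball with overwhelming probability.

We apply this to two kinds of balls. Put $g_0=-\lambda-\sigma$.

First take center $(g_1,s_0)$ and $r=3C_1\eta$, where $d=|g_1-g_0|\geqslant C_2\eta$. On the doubled ball,

$$X=s_0(g_1-g_0)+O\big(C_1\eta(1+d)\big).$$

If $C_2$ is large compared with $C_1$, then (3.4) holds with $a=d/4$.

Next take center $(g_0,s_0)$ and $r=2C_2\eta$. With $\delta=g-g_0$, on the doubled ball we have

$$Y=\sigma^2+\lambda g+g^2+O(\alpha\eta)=(\lambda+2\sigma)(\sigma-\delta)+\delta^2+O(\alpha\eta).$$

If $C_3$ is large, then (3.4) holds with $a=|\lambda+2\sigma|/4\geqslant\eta^2$.

Since $|g|\leqslant n$, polynomially many of these balls cover all possible values of $(g,s)$ with $|s-s_0|\leqslant2C_1\eta$. A union bound completes the proof. □

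**Example 3.1.** The test matrices in [21, Example 4.2] have the covariance of $\sqrt{2n/3}\,A$, and $m=n$. For Gaussian matrices with this covariance, Theorem 3.1 places the whole spectrum near $-2\sqrt{n/3}$. The test matrices are built from uniform variables, so the theorem does not cover them, but the reported values are close to this prediction.

| $n$ | $-2\sqrt{n/3}$ | Algorithms NCPD and SBD in [21, Table 1] |
|---|---|---|
| 100 | −11.55 | −11.08 |
| 500 | −25.82 | −25.82 |
| 1000 | −36.51 | −35.70 |

## 4. THE LOCAL MODEL

Let $\lambda=2\cos\theta$ with $0<\theta<\pi$. For $T\subseteq J$, let $E_T$ be the diagonal matrix with entries $e^{\mathrm i\theta/2}$ on $J\setminus T$ and $e^{-\mathrm i\theta/2}$ on $T$. In Section 5 we approximate the GEiCP near $\lambda$ by the equation

$$U\bar z=z,\qquad z=E_Tb,\quad b\geqslant0,$$

where $U$ is a random symmetric unitary matrix. This section determines the size of the clusters of solutions in that model. All limits are taken as $m\to\infty$.

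Let $\mathcal U$ be the set of symmetric unitary matrices of order $m$, with the operator norm. Let $\mathbb Q$ be the circular orthogonal ensemble, that is, the law of $VV^\top$ for a Haar unitary $V$. For $z\ne0$ put $\hat z=z/\|z\|$ and

$$t(U,z)=\hat z^*U\overline{\hat z}.$$

Then $t(VUV^\top,Vz)=t(U,z)$ for unitary $V$, and $t(U,z)=1$ means $U\bar z=z$. We need three facts.

**(U1)** Under $\mathbb Q$, the matrix $U$ is diagonalized by a Haar real orthogonal matrix independent of its eigenvalues. The variable $t(U,z)$ has density proportional to $(1-|t|^2)^{(m-3)/2}$ on the unit disk [13].

**(U2)** A real function of a Haar unitary matrix that is $L$-Lipschitz in $\|\cdot\|_F$ exceeds its mean by $u$ with probability at most $e^{-mu^2/(12L^2)}$ [10, Corollary 17]. Call $U$ *$r$-regular* if its eigenvalues can be matched to the $m$th roots of unity within distance $r$. For fixed $r$ and large $m$, this holds once finitely many moments $m^{-1}\operatorname{tr}U^k$ are small enough. Under $\mathbb Q$ these moments have mean zero and are $2k/\sqrt m$-Lipschitz in $V$. Hence $r$-regularity fails with probability at most $Ce^{-cm^2}$.

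**(U3)** The unitary matrices fixing $z$ act transitively on $\{U\mid t(U,z)=t\}$ by $U\mapsto VUV^\top$. Indeed, for $z=e_1$, rotate the first column and factor the remaining block as $VV^\top$. This brings $U$ to the form

$$\begin{pmatrix}t&\sqrt{1-|t|^2}\\\sqrt{1-|t|^2}&-\bar t\end{pmatrix}\oplus I .$$

Let $\mathbb Q_{z,t}$ be the invariant law on this orbit. A special unitary map of a complex plane carries $\hat z$ to $\hat z'$ and lies at distance $\|\hat z-\hat z'\|$ from the identity. Therefore $\mathbb Q_{z,t}$ and $\mathbb Q_{z',t'}$ can be coupled so that

$$\|U-U'\|\leqslant2\|\hat z-\hat z'\|+C|t-t'|^{1/2}.\tag{4.1}$$

We now plant an approximate solution, as is done for random constraint satisfaction problems [1]. Fix $\beta>0$. For a law $\mu$ on $\mathbb C^m\setminus\{0\}$ put

$$k(U,z)=\frac{e^{\beta m\operatorname{Re}t(U,z)}}{\mathbb E_{\mathbb Q}\,e^{\beta m\operatorname{Re}t(\cdot,z)}},\qquad Z_\mu(U)=\int k(U,z)\,\mu(\mathrm dz),\qquad F(\mu)=\mathbb E_{\mathbb Q}\,Z_\mu\log Z_\mu .$$

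The function $\log Z_\mu$ is $\beta m$-Lipschitz and bounded by $2\beta m$ in absolute value.

In the *planted model*, $z\sim\mu$ and $U$ has density $k(\cdot,z)$. Equivalently, $U\sim\mathbb Q_{z,t}$ for a random $t$ independent of $z$. By (U1) and Laplace's method, $t$ converges in probability to the maximizer $t_\beta\in(0,1)$ of $\beta t+\frac12\log(1-t^2)$. Moreover, $t_\beta\to1$ as $\beta\to\infty$.

The number $F(\mu)$ is the relative entropy of the planted $U$ with respect to $\mathbb Q$. By Gibbs' inequality, $F(\mu)\geqslant\mathbb E_{\mathbb Q}Z_\mu\log Z_{\mu'}$. Together with (4.1), this shows that for any coupling of $z\sim\mu$ and $z'\sim\mu'$,

$$|F(\mu)-F(\mu')|\leqslant2\beta m\,\mathbb E\|\hat z-\hat z'\|.\tag{4.2}$$

The next proof exchanges coordinates one at a time, as in Lindeberg's method. It also adds a weak observation to make overlaps concentrate, a standard device in Bayesian inference; see [9].

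**Lemma 4.1.** *Let $\nu,\nu'$ be laws on $\mathbb C\setminus\{0\}$ with $\mathbb E|z|^2=1$. Then*

$$\limsup\frac{F(\nu^{\otimes m})-F(\nu'^{\otimes m})}m\leqslant\sup_{h\geqslant0}\big[\mathcal I_{\nu'}(h)-\mathcal I_\nu(h)\big].$$

*Proof. Part 1: reductions.* Let $\zeta$ be a circular complex Gaussian variable with $\mathbb E|\zeta|^2=1$ and law $\nu_G$. Let $\nu^{(q)}$ be the law of $\sqrt q\,z+\sqrt{1-q}\,\zeta$ for $z\sim\nu$, and let $H_\nu(q)$ be its relative entropy with respect to $\nu_G$. Since the second moments agree,

$$H_\nu(q)=\mathcal I_{\nu_G}(h)-\mathcal I_\nu(h),\qquad h=\frac{2q}{1-q}.$$

The required bound is therefore $\sup_{0\leqslant q<1}[H_\nu(q)-H_{\nu'}(q)]$.

We may assume that $\nu,\nu'$ have bounded continuous densities $f,f'$ with respect to $\nu_G$. To see this, approximate $\nu$ in quadratic Wasserstein distance by compactly supported laws $\tilde\nu$ with unit second moment. The law $\tilde\nu^{(1-\epsilon)}$ has such a density, and its entropy function is $H_{\tilde\nu}((1-\epsilon)q)$. For $q<1$ we have $H_{\tilde\nu}(q)\to H_\nu(q)$, because the smoothed Lebesgue densities converge, are uniformly bounded and have bounded second moments. By monotonicity in $q$, the convergence is uniform on $[0,1-\epsilon]$. Do the same for $\nu'$, apply (4.2), and let $\epsilon\to0$.

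Fix $\delta>0$ and put $l=\lceil\delta m\rceil$. By (4.2), giving $l-1$ coordinates the law $\nu_G$ changes $F/m$ by $O(\beta\sqrt\delta)+o(1)$. We make this change in both product laws.

Put $\tilde z=\sqrt m\,\hat z$. In addition to $U$, observe $\tau$ and $\sqrt\tau\,\tilde z+\Gamma$, where $\tau$ is uniform on $[0,m^{-1/2}]$ and $\Gamma$ is standard Gaussian in $\mathbb R^{2m}$. Let $Z^+$ and $F^+$ be the density and relative entropy of the whole observation with respect to the product of $\mathbb Q$ and the laws of $\tau$ and $\Gamma$. The chain rule and convexity of relative entropy give $0\leqslant F^+-F\leqslant\sqrt m/2$.

Now change the other coordinates from $\nu'$ to $\nu$ one at a time. Call the coordinate being changed $z_1$. Work in the model in which $z_1$ also has law $\nu_G$, so that the Gaussian coordinates form a vector $z_G\in\mathbb C^l$. Let $\langle\cdot\rangle$ denote posterior expectation in this model. Giving $z_1$ the law $\nu$ multiplies $Z^+$ by $\langle f\rangle:=\langle f(z_1)\rangle$. The increment of $F^+$ in this step is therefore

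$$\mathbb E\big[(f-f')(z_1)\log Z^+\big]+\mathbb E\langle f\rangle\log\langle f\rangle-\mathbb E\langle f'\rangle\log\langle f'\rangle.\tag{4.3}$$

All estimates below are uniform over the steps.

*Part 2: the first term.* The model is invariant under unitary maps of $z_G$. Hence $\mathbb E[\log Z^+\mid z_G]=\Psi(\|z_G\|^2)$ for some function $\Psi$. By (4.1), $\mathbb E[\log Z^+\mid z]$ is $(2\beta+1)m$-Lipschitz in $\hat z$, so $|\Psi'(a)|\leqslant Cm/a$.

Let $\varrho$ be the Gamma density with shape $l-1$. Then $\mathbb E[\log Z^+\mid z_1]=\psi(|z_1|^2)$, where $\psi(u)=\int\Psi(u+a)\varrho(a)\,\mathrm da$. Integration by parts gives

$$|\psi''(u)|\leqslant Cm\int\frac{|\varrho'(a)|}a\,\mathrm da=O(ml^{-3/2}).$$

The laws $\nu,\nu'$ have equal second moments and finite fourth moments. By Taylor's formula, the first term of (4.3) is $o(1)$.

*Part 3: the other terms.* Let $\mathsf C$ be the posterior covariance of $\tilde z\in\mathbb R^{2m}$. By (2.3), the derivative of $\mathbb E[\operatorname{tr}\mathsf C\mid\tau]$ in $\tau$ is $-\mathbb E[\|\mathsf C\|_F^2\mid\tau]$. Since $\operatorname{tr}\mathsf C\leqslant m$, averaging over $\tau$ gives $\mathbb E\|\mathsf C\|_F^2\leqslant m^{3/2}$.

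Let $z^1,\dots,z^k$ be independent posterior samples. A real bilinear form of norm at most one, evaluated at $\tilde z^1,\tilde z^2$, has posterior variance at most $\|\mathsf C\|_F^2+2m\|\mathsf C\|$. The expectation of this bound is $o(m^2)$. Also, $\|z^j\|^2/m\to1$ and $\|z_G^j\|^2/l\to1$ in probability. Consequently, with $q=\min\{1,\|\langle\tilde z_G\rangle\|^2/l\}$,

$$\frac1l(z_G^i)^*z_G^j-\big(q+(1-q)\delta_{ij}\big)\to0\quad\text{in probability}.$$

We may apply a common independent Haar unitary matrix to the vectors $z_G^j$ without changing their joint law. Its first row is a normalized Gaussian vector. Thus, given $q$, the coordinates $z_1^j$ are asymptotically distributed as $\sqrt q\,\zeta+\sqrt{1-q}\,\zeta_j$, where the $\zeta_j$ are independent copies of $\zeta$. It follows that

$$\mathbb E\langle f\rangle^k=\mathbb E\prod_{j=1}^kf(z_1^j)=\mathbb Ef_q(\zeta)^k+o(1),\qquad f_q(w)=\int f\big(\sqrt q\,w+\sqrt{1-q}\,w'\big)\,\nu_G(\mathrm dw').$$

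By reversibility of this Gaussian kernel, $f_q$ is the density of $\nu^{(q)}$ with respect to $\nu_G$. Since $f$ is bounded, polynomial approximation of $u\log u$ gives

$$\mathbb E\langle f\rangle\log\langle f\rangle=\mathbb EH_\nu(q)+o(1).$$

The same holds for $f'$, with the same $q$. Hence (4.3) is at most $\sup_q[H_\nu(q)-H_{\nu'}(q)]+o(1)$. Sum over the steps and let $\delta\to0$. □

We now apply Lemma 4.1 with two Gaussian comparison laws, which give matching bounds. The answer has the form of the replica-symmetric formulas for linear estimation [16]. The lower bound uses the single-crossing idea of [8].

**Lemma 4.2.** *Let $\lambda\in[-2,2]$ and $\delta>0$. For every sufficiently large $\beta$,*

$$\limsup\Big|\frac1mF(\nu_\lambda^{\otimes m})-\Sigma(\lambda)\Big|<\delta .$$

*Proof. Part 1: the upper bound.* Let $\nu'$ be the real standard normal law, so that $\mathcal I_{\nu'}(h)=\frac12\log(1+h)$. By Lemma 4.1, it suffices to prove $F(\nu'^{\otimes m})=o(m)$.

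The corresponding $Z(U)$ depends only on the eigenvalues of $U$. On $r$-regular matrices, $\log Z$ is therefore within $\beta mr$ of a constant. Since $\mathbb E_{\mathbb Q}Z=1$, we get $\log Z\leqslant2\beta mr+1$ on these matrices. By (U2), the other matrices contribute $o(1)$ to $F$. As $r$ is arbitrary, the claim follows.

*Part 2: the lower bound.* Put $\nu=\nu_\lambda$ and $v(h)=2\mathcal I_\nu'(h)$. By (2.3) in dimension two, $v'\leqslant-v^2/2$. Thus $(1/v)'\geqslant\frac12$, and $v(0)\leqslant1$. Given $h_0\geqslant0$, we can therefore choose $a\in(0,\frac12]$ such that

$$\frac1{v(h_0)}=\frac1{2a}+\frac{h_0}2 .$$

Put $p=1-2a$, and now let $\nu'$ be the law of $\sqrt p+\sqrt{1-p}\,\zeta$. Then $\mathcal I_{\nu'}(h)=\log(1+ah)$, and $1/(2\mathcal I_{\nu'}'(h))=1/(2a)+h/2$. Comparing derivatives shows that $\mathcal I_\nu-\mathcal I_{\nu'}$ is maximal at $h_0$. Lemma 4.1, with the two laws interchanged, yields

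$$\liminf\frac{F(\nu^{\otimes m})}m\geqslant\liminf\frac{F(\nu'^{\otimes m})}m+\log(1+ah_0)-\mathcal I_\nu(h_0).\tag{4.4}$$

Consider the planted model for $\nu'^{\otimes m}$. The vector $e=(1,\dots,1)^\top/\sqrt m$ equals $\sqrt p\,\hat z+\sqrt{1-p}\,\xi+o(1)$ for a unit vector $\xi\perp z$. By invariance of $\mathbb Q_{z,t}$, we may take $\xi$ uniform in $z^\perp$ and independent of $U$ given $z$. Then $\xi^*U\overline{\hat z}$ and $\xi^*U\bar\xi$ tend to zero in probability, so $t(U,e)\to pt_\beta$.

On the other hand, (U1) gives $\mathbb Q(|t(U,e)|\geqslant u)=(1-u^2)^{(m-1)/2}$. The data processing inequality implies

$$\liminf\frac{F(\nu'^{\otimes m})}m\geqslant-\tfrac12\log(1-p^2t_\beta^2).$$

As $\beta\to\infty$, the right side tends to $-\frac12\log(4a(1-a))$. This is at least $\frac12\log(1+h_0)-\log(1+ah_0)$, because

$$1+ah_0=(1-a)+a(1+h_0)\geqslant2\sqrt{a(1-a)(1+h_0)} .$$

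Substitute in (4.4), with $h_0$ chosen nearly optimal in (1.2). □

The following theorem expresses this computation in the form needed for the GEiCP.

**Theorem 4.1.** *Let $\lambda=2\cos\theta\in(-2,2)$ and $\delta>0$. There are $r>0$ and, for large $m$, closed sets $\mathcal B_T\subseteq\mathcal U$, $T\subseteq J$, with the following properties.*

(a) *The $r$-neighborhood of $\bigcup_T\mathcal B_T$ has $\mathbb Q$-measure at most $e^{-m(\Sigma(\lambda)-\delta)}$.*

(b) *No matrix belongs to more than $e^{m(\Sigma(\lambda)+\delta)}$ of the sets $\mathcal B_T$.*

(c) *Let $U\sim\mathbb Q$, and let $T$ be uniform and independent of $U$. With probability $1-o(1)$, for every real unit vector $b$ without zero coordinates such that $\|U\overline{E_Tb}-E_Tb\|\leqslant2r$, the $r$-neighborhood of $D_bUD_b$ is contained in $\mathcal B_T$.*

*Proof. Part 1: construction.* Put $\delta'=\delta/10$. Choose $\beta$ so that Lemma 4.2 holds with accuracy $\delta'$ at both $\lambda$ and $2$. Let $\mu_T$ be the image of $\nu_2^{\otimes m}$ under $E_T$. Then

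$$F(\mu_T)=F(\nu_2^{\otimes m}),\qquad\mu:=\nu_\lambda^{\otimes m}=2^{-m}\sum_T\mu_T .$$

Let $H$ be a Haar unitary conjugate of a diagonal sign matrix with trace $0$ or $1$. Put $V=\sqrt{t_\beta}\,I+\mathrm i\sqrt{1-t_\beta}\,H$, which is unitary. Define the $\beta$-Lipschitz functions

$$\phi(U)=\frac1m\mathbb E_V\log Z_\mu(VUV^\top),\qquad\phi_T(U)=\frac1m\mathbb E_V\log Z_{\mu_T}(VUV^\top),$$

and the sets

$$\mathcal B_T=\big\{U\mid|\phi(U)-\Sigma(\lambda)|\leqslant\delta/2,\ \ \phi_T(U)\geqslant\log2-\delta/2\big\}.$$

Jensen's inequality gives $\mathbb E_{\mathbb Q}e^{m\phi}\leqslant1$. Thus (a) follows from Markov's inequality when $\beta r\leqslant\delta/2$.

Suppose that $U$ belongs to $j\geqslant1$ of the sets. The inequality between arithmetic and geometric means gives $Z_\mu\geqslant2^{-m}j\prod Z_{\mu_T}^{1/j}$, where the product is over those sets. Hence $m\phi(U)\geqslant\log j-m\delta/2$, which proves (b).

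*Part 2: one planted vector.* Let $\Psi(z)$ and $\Psi_T(z)$ be the means of $\phi$ and $\phi_T$ under $\mathbb Q_{z,1}$. By (4.1), they are $2\beta$-Lipschitz in $\hat z$.

For $U\sim\mathbb Q_{z,1}$, the law of $VUV^\top$ is invariant under the unitary matrices fixing $z$. Moreover, $V^*\hat z=\sqrt{t_\beta}\,\hat z+\sqrt{1-t_\beta}\,\xi+o(1)$ with $\xi$ uniform in $z^\perp$. As in the proof of Lemma 4.2, it follows that

$$t(VUV^\top,z)=t(U,V^*z)\to t_\beta .$$

Comparison with the planted model through (4.1) now gives

$$\int\Psi\,\mathrm d\mu=\frac{F(\mu)}m+o(1),\qquad\int\Psi_T\,\mathrm d\mu_T=\frac{F(\mu_T)}m+o(1).$$

Let $b'$ be uniform on the real unit sphere and independent of $T$. Put $z=E_T|b'|$, with coordinatewise absolute values. Both the law of $z$ and its law given $T$ are $1$-Lipschitz images of the uniform law on that sphere. By spherical concentration, except with probability $Ce^{-cm}$,

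$$|\Psi(z)-\Sigma(\lambda)|\leqslant2\delta',\qquad|\Psi_T(z)-\log2|\leqslant2\delta'.\tag{4.5}$$

For every fixed $z'$ and $T$, (U2) and (U3) show that $U'\sim\mathbb Q_{z',1}$ satisfies, except with probability $Ce^{-cm}$,

$$|\phi(U')-\Psi(z')|\leqslant\delta',\qquad|\phi_T(U')-\Psi_T(z')|\leqslant\delta'.\tag{4.6}$$

In both estimates $c>0$ depends only on $\beta$ and $\delta$.

*Part 3: all approximate solutions.* Let $\rho>0$ be small and put $r=\rho^2/2$. The matrix $W=E_T^{-1}UE_T^{-1}$ has law $\mathbb Q$ and is independent of $T$. The hypothesis in (c) reads $\|Wb-b\|\leqslant\rho^2$.

Condition on the eigenvalues of $W$. By (U2), we may assume that $W$ is $\rho$-regular. The real eigenvectors whose eigenvalues lie within $\rho$ of $1$ span a space $\mathcal V$ of dimension at most $\rho m$. Every admissible $b$ lies within $\rho$ of $\mathcal V$. Fix a $\rho$-net of the unit sphere of $\mathcal V$ in eigenvector coordinates, with at most $(3/\rho)^{\rho m}$ points. By (U1), each net point $b'$ is uniform on the real unit sphere. Each admissible $b$ is within $3\rho$ of a net point.

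For a net point $b'$, modify $W$ in two steps. First set its eigenvalues on $\mathcal V$ equal to $1$. Then replace its eigenvalues on $(b')^\perp$ by those of an independent circular orthogonal matrix of order $m-1$, optimally matched. We use the same independent matrix for all net points. With probability $1-o(1)$ it is $\rho$-regular, and then each resulting matrix $W'$ satisfies $\|W-W'\|\leqslant C\rho$. Given $b'$, the law of $W'$ is $\mathbb Q_{b',1}$.

Except with probability $Ce^{-c_0\sqrt\rho\,m}$, where $c_0$ is absolute, at most $2\sqrt\rho\,m$ coordinates of $b'$ have modulus below $\sqrt{\rho/m}$. In that case, $\|b-b'\|\leqslant3\rho$ implies $D_b=D_0D_{b'}$, where the sign matrix $D_0$ has at most $3\sqrt\rho\,m$ negative entries and

$$\big\|D_0|b'|-|b'|\big\|\leqslant6\rho .$$

For each fixed $D_0$, put $D=D_0D_{b'}$. Given $T$ and $b'$, the matrix $U'=E_TDW'DE_T$ has law $\mathbb Q_{z',1}$ with $z'=E_TD_0|b'|$.

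Now choose $\rho$ so small that $\rho\log(3/\rho)<c_0\sqrt\rho$ and that there are at most $e^{cm/2}$ pairs $(b',D_0)$. With probability $1-o(1)$, the bound on small coordinates, (4.5) and (4.6) hold for all pairs. For the pair associated with an admissible $b$, we have $\|D_bUD_b-U'\|\leqslant C\rho$ and $\|z-z'\|\leqslant6\rho$. On the $r$-neighborhood of $D_bUD_b$ we thus obtain

$$|\phi-\Sigma(\lambda)|\leqslant3\delta'+C\beta\rho,\qquad|\phi_T-\log2|\leqslant3\delta'+C\beta\rho .$$

For small $\rho$ both bounds are below $\delta/2$. This proves (c). □

## 5. THE TRUNCATED SEMICIRCLE LAW

In this section $m=O(\log n)$. Let $A'=A_{J^c}$ have eigenvalues $\omega_k$ and orthonormal eigenvectors $w_k$. Given $A'$, the vectors $\xi_k=A_{JJ^c}w_k$ are independent with law $N(0,I_m/n)$, and they are independent of $A_J$. Consider the Schur complement

$$M(\lambda)=A_J-\lambda-\sum_k\frac{\xi_k\xi_k^\top}{\omega_k-\lambda}.$$

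For $\operatorname{Im}\zeta>0$, the $J\times J$ block of $G_\zeta(\lambda)=(A-\lambda-\zeta P)^{-1}$ is $(M(\lambda)-\zeta)^{-1}$.

Fix $\lambda_0=2\cos\theta\in(-2,2)$ and $\zeta_0=-e^{-\mathrm i\theta}$. Define

$$U_\lambda=e^{-\mathrm i\theta}\big(M(\lambda)+e^{\mathrm i\theta}\big)\big(M(\lambda)+e^{-\mathrm i\theta}\big)^{-1}=e^{-\mathrm i\theta}\Big(I+2\mathrm i\sin\theta\,\big(M(\lambda)-\zeta_0\big)^{-1}\Big).\tag{5.1}$$

This matrix belongs to $\mathcal U$. It is a scattering matrix with $m$ channels, whose relation to the circular ensemble is classical for fixed $m$; see [5]. We need a version for growing $m$. Call $\lambda$ *$r$-good* if $U_\lambda$ is $r$-regular and $\|G_{\zeta_0}(\lambda)P\|_F^2\leqslant nm^{1/4}$.

**Lemma 5.1.** *Suppose that $m\to\infty$, and let $r>0$. There is an open interval $K_0\ni\lambda_0$ such that*

$$\int_{K_0}\mathbb P(\lambda\text{ is not }r\text{-good})\,\mathrm d\lambda\to0 .$$

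*Proof.* We have $\operatorname{Im}\zeta_0\,\|G_{\zeta_0}P\|_F^2=\operatorname{Im}\operatorname{tr}G_{\zeta_0}$. The eigenvalues of $A-\zeta_0P$ lie in the closed lower half-plane, so the integral of the right side over $\lambda\in\mathbb R$ is at most $\pi n$. By Markov's inequality, the norm condition fails on a set of length $O(m^{-1/4})$. Where it holds, the resolvent identity gives $\|G_\zeta P\|_F^2\leqslant C_\zeta nm^{1/4}$ for every $\zeta$ in the upper half-plane.

Fix such a $\zeta$ and $\lambda=2\cos\vartheta\in(-2,2)$. Apply Lemma 2.3 with $v_1=-\lambda-\zeta$ and $v_2=-\lambda-\mathrm i\sqrt m/n$, so that $N=\sqrt m$. Here $|s|\leqslant C$ and $|g|^2\leqslant C(1+|Y|)$.

The choice $\chi=\overline Y$ gives $\mathbb E|Y|^2\leqslant C(1+\mathbb E|Y|^2)/N$, so $\mathbb E|Y|^2\to0$. The choice $\chi=\overline X$ then gives $\mathbb E|X|^2\to0$. Thus $1+\lambda g+g^2\to0$ in probability. Since $\operatorname{Im}g>0$, we conclude that

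$$g\to-e^{-\mathrm i\vartheta},\qquad s\to-\frac1{\zeta+e^{\mathrm i\vartheta}}.$$

Under the norm condition, the resolvent identity and (2.4) give

$$\Big|s-\frac1m\operatorname{tr}(M(\lambda)-\zeta)^{-1}\Big|\leqslant\frac{\eta_2}m\|GP\|_F\|G_\zeta P\|_F=O(m^{-1/8}).$$

On this event, the spectral distribution of $M(\lambda)$ therefore converges in probability to the Cauchy law with Stieltjes transform $-1/(\zeta+e^{\mathrm i\vartheta})$. Consequently,

$$\frac1m\operatorname{tr}U_\lambda^k\to\Big(e^{-\mathrm i\theta}\,\frac{e^{\mathrm i\theta}-e^{\mathrm i\vartheta}}{e^{-\mathrm i\theta}-e^{\mathrm i\vartheta}}\Big)^k,\qquad k\geqslant1 .$$

For $\vartheta$ close enough to $\theta$, these limits are small enough to imply $r$-regularity. □

**Lemma 5.2.** *Suppose that $m\to\infty$, and let $\delta>0$. There is an open interval $K\ni\lambda_0$ with the following property. From the solutions with eigenvalue in $K$ one can discard a random set of expected size $o(n)$ so that, for large $n$:*

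(a) *the probability that any of them remains is at most $Cne^{-m(\Sigma(\lambda_0)-\delta)}$;*

(b) *each interval of length $1/n$ contains at most $2e^{m(\Sigma(\lambda_0)+\delta)}\log n$ of the remaining eigenvalues.*

*Proof.* Take $r$ and $\mathcal B_T$ from Theorem 4.1 at $\lambda_0$. Take $K_0$ from Lemma 5.1 for $r/2$, and let $K$ have closure in $K_0$. Divide the line into cells $[\lambda,\lambda+1/n)$ by a grid with an independent uniform shift. Keep a solution with zero set $T$ and eigenvalue in the cell of $\lambda$ if the following three conditions hold:

- $U_\lambda$ is $r/2$-regular;
- $U_\lambda\in\mathcal B_T$;
- $A_S$ has at most $\log n$ eigenvalues in the cell.

Then (b) follows from Theorem 4.1(b).

For fixed $\lambda$, the law of $U_\lambda$ is invariant under real orthogonal conjugation. Retain its eigenvectors and replace its eigenvalues by those of an independent sample from $\mathbb Q$, optimally matched. The resulting matrix $\widetilde U_\lambda$ has law $\mathbb Q$, and $\|U_\lambda-\widetilde U_\lambda\|\leqslant r$ when both matrices are $r/2$-regular. The independent sample is regular with probability at least $1/2$. By Theorem 4.1(a), a given cell contains a kept solution with probability at most $2e^{-m(\Sigma(\lambda_0)-\delta)}$. Summing over the cells proves (a).

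We count the discarded solutions with Lemma 2.1. Let $T$ be uniform and independent of everything else. Call a cell meeting $K$ *defective* if any of the following occurs:

- $\lambda$ is not $r/2$-good;
- $\widetilde U_\lambda$ is not $r/2$-regular;
- the event in Theorem 4.1(c) fails for $(\widetilde U_\lambda,T)$;
- $A_S$ has more than $\log n$ eigenvalues in the cell.

Averaging over the shift shows that the expected number of defective cells is $o(n)$. By (2.2), the number of candidates in one cell has bounded second moment. The Cauchy–Schwarz inequality shows that the defective cells contain $o(n)$ candidates in expectation. By (2.1), the expected number of candidates with $\|b\|^2<m/(2n)$ is also $o(n)$.

Let $(\lambda',x)$ be any other candidate, in the cell of $\lambda$, and put

$$z=E_Tb=e^{\mathrm i\theta/2}x_J+e^{-\mathrm i\theta/2}y_J .$$

Then $(A-\lambda-\zeta_0P)x=e^{-\mathrm i\theta/2}\bar z+(\lambda'-\lambda)x$. Applying $PG_{\zeta_0}$ and using (5.1), we get

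$$U_\lambda\bar z-z=-2\mathrm i\,e^{-\mathrm i\theta/2}\sin\theta\,(\lambda'-\lambda)\,PG_{\zeta_0}x .$$

Hence $\|U_\lambda\bar z-z\|\leqslant3m^{-3/8}\|b\|$. For large $m$, Theorem 4.1(c) applies to $\widetilde U_\lambda$ and $b/\|b\|$, and it gives $D_bU_\lambda D_b\in\mathcal B_T$.

Switching $A$ by $D_b$ turns $U_\lambda$ into $D_bU_\lambda D_b$. Thus this candidate becomes a kept solution after switching. By Lemma 2.1, the expected number of discarded solutions is $o(n)$. □

The last lemma shows that the counts in disjoint short intervals are nearly independent given $A'$.

**Lemma 5.3.** *Let $0<\varepsilon<1$ and $L=n^{\varepsilon/10}$. Partition a fixed bounded interval into intervals $K_j$ with lengths between $L^{10}/n$ and $2L^{10}/n$. Let $\mathcal F_j$ be generated by $A'$ and those $\xi_k$ for which $\omega_k\in K_j$. Then*

$$\sum_j\mathbb E\big|\mathcal N(K_j)-\mathbb E[\mathcal N(K_j)\mid\mathcal F_j]\big|=o(n).$$

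*Proof.* In this proof, $\lesssim$ hides a fixed power of $\log n$. Fix $j$. Obtain $\widetilde A$ from $A$ by resampling $A_J$ and all $\xi_k$ with $\omega_k\notin K_j$. Put $\Delta(\lambda)=\widetilde M(\lambda)-M(\lambda)$. Call a $T$-candidate $(\lambda,x)$ of $A$ with $\lambda\in K_j$ *stable* if:

1. $\lambda$ is at distance at least $L^9/n$ from the endpoints of $K_j$;
2. neither $A_S$ nor $\widetilde A_S$ has two eigenvalues within $1/(Ln)$ of $\lambda$;
3. $\min_i|b_i|\geqslant1/(L\sqrt n)$;
4. $\|\Delta(\lambda)\|\lesssim L^{-9/2}$, all $T$-candidates of $A$ and $\widetilde A$ have boundary vectors of norm $\lesssim n^{-1/2}$, and each interval of length $1/n$ contains at most $\log n$ eigenvalues of each of $A_S,\widetilde A_S$.

For each $T$, the expected number of unstable candidates in $K_j$ is $\lesssim L^9$. For conditions 1 and 3 this follows from (2.1) and (2.2). For condition 2, cover the relevant windows by $O(L^{11})$ intervals of length $4/(Ln)$. By (2.2), each contains two eigenvalues of a given matrix with probability $O(L^{-2})$, and with overwhelming probability it contains at most $\log n$ candidates.

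Condition 4 holds with overwhelming probability for all $\lambda$ satisfying condition 1. Indeed, (2.2) applied to $A'$ gives

$$\sum_{\omega_k\notin K_j}\big(n|\omega_k-\lambda|\big)^{-2}\lesssim L^{-9}.$$

Given $A'$, Bernstein's inequality on a fine polynomial grid of values of $\lambda$ then bounds $\Delta$. The other parts of condition 4 follow from (2.1) and (2.2).

Stability is unchanged by simultaneous switching of $A$ and $\widetilde A$. By Lemma 2.1, the expected number of unstable solutions in $K_j$ is also $\lesssim L^9$.

Let $(\lambda,x)$ be a stable solution. Define $\tilde x$ by retaining $x_J$ and the components along $w_k$ for $\omega_k\in K_j$. For the other $k$, let its component along $w_k$ be $-\tilde\xi_k^\top x_J/(\omega_k-\lambda)$. Then

$$(\widetilde A-\lambda)\tilde x=y+\Delta(\lambda)x_J .$$

Expand $\tilde x=\sum_ia_ix^i$ in the $T$-candidates $(\lambda_i,x^i)$ of $\widetilde A$, and denote their boundary vectors by $b^i$. Since $y$ is supported on $T$,

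$$|a_i|\,|\lambda_i-\lambda|=\big|\langle x_J^i,\Delta(\lambda)x_J\rangle\big|\lesssim L^{-9/2}/n .$$

By condition 4, the sum of $|a_i|$ over the indices with $|\lambda_i-\lambda|>1/(2Ln)$ is $\lesssim L^{-7/2}$. The linear map $u\mapsto u_{J\setminus T}+(\widetilde Au)_T$ sends $x^i$ to $b^i$, and it sends $\tilde x$ to $b+(\Delta(\lambda)x_J)_T$. Therefore

$$\Big\|b-\sum_{|\lambda_i-\lambda|\leqslant1/(2Ln)}a_ib^i\Big\|\lesssim L^{-7/2}n^{-1/2}.$$

By conditions 2 and 3, the sum has exactly one term, and that term has the same signs as $b$. Thus $\widetilde A$ has a solution in $K_j$ with the same zero set and with eigenvalue within $1/(2Ln)$ of $\lambda$. By condition 2, different stable solutions give different solutions of $\widetilde A$.

It follows that $\mathbb E(\mathcal N(K_j)-\widetilde{\mathcal N}(K_j))_+\lesssim L^9$. Given $\mathcal F_j$, the two counts are independent and identically distributed. Symmetry and Jensen's inequality show that each summand in the lemma is $\lesssim L^9$. There are $O(n/L^{10})$ summands. □

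We can now prove the main result.

**Theorem 5.1.** *Let $A$ be a GOE matrix of order $n$ and let $B=I$. Suppose that $m\geqslant1$ and $m/\log n\to\kappa\in[0,\infty)$. Let $\lambda_\kappa$ be given by (1.2). Then for every fixed interval $K$,*

$$\frac{\mathcal N(K)}n\to\frac1\pi\int_{K\cap[-2,\lambda_\kappa]}\sqrt{4-\lambda^2}\,\mathrm d\lambda\quad\text{in probability}.$$

*If $\kappa\leqslant1/\log2$, then $\lambda_\kappa=2$. Otherwise $\lambda_\kappa$ is the unique solution of $\kappa\Sigma(\lambda)=1$ in $(-2,2)$.*

*Proof.* The last two assertions follow from Lemma 2.2. By Lemma 2.1 and eigenvalue interlacing, for every interval $K$,

$$\mathbb E[\mathcal N(K)\mid A']=2\,\#\{k\mid\omega_k\in K\}+O(m).\tag{5.2}$$

Wigner's semicircle law shows that the right side, divided by $n$, tends in $L^1$ to $\frac1\pi\int_{K\cap[-2,2]}\sqrt{4-\lambda^2}\,\mathrm d\lambda$. By Markov's inequality, the complement of $[-2,2]$ and small neighborhoods of $-2$, $\lambda_\kappa$ and $2$ make an arbitrarily small contribution.

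By compactness, it remains to prove the assertion for all intervals $K$ in some neighborhood of each $\lambda_0\in(-2,2)\setminus\{\lambda_\kappa\}$.

*Part 1.* Suppose that $\kappa\Sigma(\lambda_0)>1$. Choose $\delta$ with $\kappa(\Sigma(\lambda_0)-\delta)>1$. By Lemma 5.2(a), with probability $1-o(1)$ all solutions near $\lambda_0$ are discarded. Their expected number is $o(n)$, so $\mathcal N(K)/n\to0$ in probability.

*Part 2.* Suppose that $\kappa\Sigma(\lambda_0)<1$. Choose $\delta,\varepsilon>0$ with $\kappa(\Sigma(\lambda_0)+\delta)<1-3\varepsilon$, and partition $K$ as in Lemma 5.3.

After we discard a set of solutions of expected size $o(n)$, each $K_j$ contains at most $n^{1-\varepsilon}$ solutions. For $\kappa>0$ this follows from Lemma 5.2(b). For $\kappa=0$, discard the solutions for which $A_S$ has more than $\log n$ eigenvalues in some interval of length $1/n$. Then use Lemma 2.1, (2.2) and $2^m=n^{o(1)}$.

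Put $N_j=\min\{\mathcal N(K_j),n^{1-\varepsilon}\}$. We have just shown that $\sum_j\mathbb E(\mathcal N(K_j)-N_j)=o(n)$. By Lemma 5.3, $\mathcal N(K)$ differs by $o(n)$ in $L^1$ from

$$\Omega=\sum_j\mathbb E[N_j\mid\mathcal F_j].$$

Given $A'$, the summands of $\Omega$ are independent. Hence

$$\operatorname{Var}(\Omega\mid A')\leqslant\sum_j\mathbb E[N_j^2\mid A']\leqslant n^{1-\varepsilon}\,\mathbb E[\mathcal N(K)\mid A']\leqslant2n^{2-\varepsilon}.$$

Moreover, $\mathbb E[\Omega\mid A']$ differs from (5.2) by $o(n)$ in $L^1$. This proves the required convergence. □

Together, the two theorems give the condition under which all stationary points have asymptotically the same value.

**Corollary 5.1.** *Let $A$ be a GOE matrix, let $B=I$, and let $1\leqslant m\leqslant n$. The difference between the greatest and the least complementarity eigenvalue tends to zero in probability if and only if $m/\log n\to\infty$.*

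*Proof.* Sufficiency follows from Theorem 3.1. If $m/\log n$ does not tend to infinity, it has a finite limit $\kappa$ along a subsequence. By Theorem 5.1, along this subsequence the difference is at least $(\lambda_\kappa+2)/2>0$ with probability tending to one. □

## 6. CONCLUSIONS

For a GOE matrix and $B=I$, the complementarity spectrum has three regimes. Up to about $\log_2n$ constraints, it follows twice the semicircle law. For larger multiples of $\log n$, this law is cut off at $\lambda_\kappa$. For $m/\log n\to\infty$, the whole spectrum shrinks to one point.

In the last regime this answers the question of Zou and Lei [21] for the Gaussian model, up to an error $o(1)$. No initial point can select a substantially different eigenvalue, because none exists. Every method that converges to a solution reaches an asymptotically optimal value. In the first two regimes, each point of $[-2,\lambda_\kappa]$ is, with high probability, within $o(1)$ of a stationary value, so stationarity alone gives no such guarantee.

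Several questions remain open. Our proofs use orthogonal invariance and do not cover non-Gaussian entries, asymmetric matrices or a general matrix $B$. Theorem 5.1 leaves room for $o(n)$ eigenvalues above $\lambda_\kappa$, so it does not locate the greatest eigenvalue when $\kappa>1/\log2$. Finally, Theorem 3.1 does not determine how many eigenvalues remain in its window.
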